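# Characterization of AGM Belief Contraction by a Single Stalnaker Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno proposed that $\psi$ survives the contraction of a belief set by $\phi$ exactly when the agent believes both $\psi$ and the conditional "if $\neg\phi$ then $\psi$". We show that, under this rule, one countable frame yields every AGM contraction function on a consistent belief set in a countable propositional language, with only the valuation varying. The selection function of the frame is single-valued and is defined on a field of events. This field cannot be replaced by the power set: Bonanno's frames, in which every set of states is an event, can represent an AGM function on all formulas if and only if its entrenchment order is well-founded. We also show that a representation by Stalnaker conditionals that are equivalent to Boolean formulas exists if and only if the set of worlds added by each contraction is homeomorphic to a set of initially possible worlds.

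## 1 Introduction

An agent contracts her beliefs when she gives one of them up without adopting anything in its place. A physician who learns that two blood samples may have been swapped stops believing her diagnosis, and she must then decide which of her other beliefs go with it. Alchourrón, Gärdenfors and Makinson [1] gave eight postulates for the set $K\div\phi$ of beliefs that remain when $\phi$ is withdrawn from a belief set $K$.

Bonanno [3] connected these postulates with the conditionals of Stalnaker [18] and Lewis [13]. His frames carry a belief relation and a selection function, which gives the closest states at which an antecedent holds. He puts $\psi$ in $K\div\phi$ when the agent believes both $\psi$ and the conditional $\neg\phi>\psi$. Under five conditions on the selection function, he proves that every model agrees with some AGM contraction function, and that every AGM contraction function agrees with some model.

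Agreement concerns only contraction by formulas that are false at some state of the model, and these may include none of the agent's beliefs. The structure built in Bonanno's proof does cover all non-tautologies. However, its selection function is defined only on truth sets of formulas, whereas his frames require it to be defined on all non-empty sets of states. That selection function is also set-valued, and it is read off from the contraction function to be represented.

We strengthen the theorem in four ways, for consistent belief sets over a countably infinite set of atoms.

1. We replace the sufficient conditions on frames by necessary and sufficient ones. Under these conditions the postulates also hold for formulas with nested beliefs and conditionals, relative to the consequence relation of the model (Proposition 1).
2. We exhibit one countable frame on which every AGM contraction function is represented, for all formulas, by a suitable valuation. Its selection function is defined on a field of events and selects a single state, as Stalnaker required (Proposition 2).
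3. We determine the largest part of a given AGM function that the frames of [3] can capture. It is the whole function exactly when entrenchment is well-founded. For a topologically typical AGM function it includes no contraction by a belief (Proposition 3).
4. We determine when a Stalnaker representation needs no propositions beyond the Boolean ones. This is so for all AGM functions based on $K$ exactly when $K$ has uncountably many worlds, in particular when $K$ is finitely axiomatizable (Proposition 4 and Corollary 1).

## 2 AGM contraction functions

Let $\Phi_0$ be the set of Boolean formulas over the atoms $p_0,p_1,\dots$. For $A\subseteq\Phi_0$, the set $Cn(A)$ consists of those $\psi$ for which $\chi\to\psi$ is a tautology for some finite conjunction $\chi$ of members of $A$. Throughout, $K$ is consistent and $K=Cn(K)$. An *AGM contraction function based on $K$* assigns a set $K\div\phi\subseteq\Phi_0$ to each $\phi\in\Phi_0$, subject to the following postulates.

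- (K−1) $K\div\phi=Cn(K\div\phi)$.
- (K−2) $K\div\phi\subseteq K$.
- (K−3) $K\subseteq K\div\phi$ whenever $\phi\notin K$.
- (K−4) $\phi\in K\div\phi$ only if $\phi$ is a tautology.
- (K−5) $K\subseteq Cn((K\div\phi)\cup\{\phi\})$ whenever $\phi\in K$.
- (K−6) $K\div\phi=K\div\psi$ whenever $\phi\leftrightarrow\psi$ is a tautology.
- (K−7) $(K\div\phi)\cap(K\div\psi)\subseteq K\div(\phi\wedge\psi)$.
- (K−8) $K\div(\phi\wedge\psi)\subseteq K\div\phi$ whenever $\phi\notin K\div(\phi\wedge\psi)$.

A *world* is an element $w$ of $W=\{0,1\}^{\mathbb N}$, where $w_k$ is the truth value of $p_k$. We write $[\phi]$ and $[A]$ for the sets of worlds satisfying a formula $\phi$ and a set of formulas $A$. In the product topology $W$ is compact, and its clopen sets are the sets $[\phi]$. If $A$ is the set of formulas true throughout $T\subseteq W$, then $[A]$ is the closure $\overline T$. Two sets *meet* if their intersection is non-empty.

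**Definition 1.** Let $\Lambda$ be a linearly ordered set with least element $0$, and let $\infty$ lie above $\Lambda$. A *ranking* on a field $\mathcal E$ of subsets of a set $S$ is a function $r:\mathcal E\to\Lambda\cup\{\infty\}$ such that
$$r(S)=0,\qquad r(E)=\infty\iff E=\varnothing,\qquad r(D\cup E)=\min\{r(D),r(E)\}.$$

In particular, $D\subseteq E$ implies $r(E)\le r(D)$. We use the entrenchment theorem of Gärdenfors and Makinson [9] in the following form, where $r[\neg\phi]$ is the degree of entrenchment of $\phi$.

**Lemma 1** ([9]). *A function $\div$ is an AGM contraction function based on $K$ if and only if there is a ranking $r$ on the clopen subsets of $W$ such that, for all $\phi,\psi\in\Phi_0$,*
$$\psi\in K\iff r[\neg\psi]\ne0,\tag{1}$$
$$\psi\in K\div\phi\iff\psi\in K\text{ and }\big(\phi\text{ is a tautology or }r[\neg\phi]<r[\neg\phi\wedge\neg\psi]\big).\tag{2}$$

Their theorem holds for every compact consequence relation that includes classical logic and satisfies the deduction theorem. The clopen sets are then replaced by the algebra of formulas modulo equivalence.

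For a non-tautology $\phi$, write $\psi\prec\phi$ if $r[\neg\psi]<r[\neg\phi]$. By (2), this is equivalent to $\phi\in K\div(\phi\wedge\psi)$, so $\prec$ depends only on $\div$.

**Definition 2.** A formula $\phi$ is *grounded* if it is not a tautology and there is no infinite sequence $\phi=\phi_0\succ\phi_1\succ\cdots$. The function $\div$ is *well-founded* if every non-tautology is grounded.

**Example 1.** Give the world $00\ldots$ the value $0$. Give any other world $w$ the value $1/(k+1)$, where $k$ is least with $w_k=1$. A non-empty clopen set $U$ has a least value $r(U)$, since $k$ is bounded on $U$ if $00\ldots\notin U$. Every number $1/(k+1)$ occurs as a rank. Hence, for the AGM function given by (1) and (2), no member of $K$ is grounded, although $K$ contains every $\neg p_k$.

## 3 A characterization of AGM contraction by Stalnaker frames

**Definition 3.** A *frame* is a tuple $\langle S,s_@,\mathcal B,\mathcal E,f\rangle$ where

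1. $S$ is a set of states and $s_@\in S$ is the actual state;
2. $\mathcal B$ is a serial belief relation on $S$, with $\mathcal B(s)$ the set of successors of $s$;
3. $\mathcal E$ is a field of subsets of $S$, called *events*;
4. $f$ assigns a set $f(s,E)\subseteq S$ to each state $s$ and non-empty event $E$;
5. for all events $D$ and $E\neq\varnothing$, the sets $\{s:\mathcal B(s)\subseteq D\}$ and $\{s:f(s,E)\subseteq D\}$ are events.

We use the abbreviations
$$B=\mathcal B(s_@),\qquad f(B,E)=\bigcup_{s\in B}f(s,E),\qquad G(E)=B\cup f(B,E).$$
These sets need not be events.

The *pointed frames* of [3] are the frames with $\mathcal E=2^S$ that satisfy the following conditions, for all $s\in B$ and all non-empty events $D\subseteq E$.

- (a) $\varnothing\ne f(s,E)\subseteq E$.
- (b) If $s\in E$, then $s\in f(s,E)$.
- (c) If $B$ meets $E$, then $f(s,E)\subseteq B$.
- (d) $f(s,E)\cap D\subseteq f(s,D)$.
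- (e) Suppose that $B_{ED}=\{t\in B:f(t,E)\text{ meets }D\}$ is non-empty. If $s\in B_{ED}$, then $f(s,D)\subseteq f(s,E)$. Otherwise $f(s,D)\subseteq f(t,D)$ for some $t\in B_{ED}$.

In [3] the function $f$ is specified only at states in $B$. Its other values do not affect contraction on $\Phi_0$.

**Definition 4.** A *Stalnaker frame* is a frame in which each $f(s,E)$ consists of one state, also written $f(s,E)$, and, for all $s\in S$ and all non-empty events $D\subseteq E$:

- (S1) $f(s,E)\in E$;
- (S2) if $s\in E$, then $f(s,E)=s$;
- (S3) if $f(s,E)\in D$, then $f(s,D)=f(s,E)$.

A *model* $M$ is a frame together with a valuation $V$ that assigns an event to each atom. Let $\Phi$ be the language built from the atoms by the Boolean connectives, the belief operator $\mathbb B$ and the conditional $>$, with unrestricted nesting. Write $\|\phi\|$ for the set of states at which $\phi$ is true. The Boolean clauses are the usual ones, and
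$$s\models\mathbb B\phi\iff\mathcal B(s)\subseteq\|\phi\|,\qquad s\models\phi>\psi\iff\|\phi\|=\varnothing\text{ or }f(s,\|\phi\|)\subseteq\|\psi\|.$$
By item 5 of Definition 3, every truth set is an event. Following [3], for $\phi,\psi\in\Phi_0$ we put
$$\psi\in K_M\iff s_@\models\mathbb B\psi,\qquad\psi\in K_M\div_M\phi\iff s_@\models\mathbb B\psi\wedge\mathbb B(\neg\phi>\psi).\tag{3}$$
The *domain* of $M$ is the set of $\phi\in\Phi_0$ with $\|\neg\phi\|\ne\varnothing$. For $\phi$ in the domain, $\psi\in K_M\div_M\phi$ says that $G(\|\neg\phi\|)\subseteq\|\psi\|$.

**Definition 5.** Let $\div$ be an AGM contraction function based on $K$. A model $M$ *agrees with* $\div$ if $K_M=K$ and $\div_M$ coincides with $\div$ on the domain of $M$. It *represents* $\div$ if $K_M=K$ and the two functions coincide on all of $\Phi_0$. A frame is an *AGM frame* if every model based on it agrees with some AGM contraction function.

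For $\phi$ outside the domain, $K_M\div_M\phi=K_M$ and this set contains $\phi$. So, by (K−4) and (2), a model represents $\div$ exactly when it agrees with $\div$ and its domain contains every non-tautology.

In these terms, Bonanno's theorem [3, Proposition 1] says that (A) every pointed frame is an AGM frame, and (B) every AGM contraction function agrees with a model based on a pointed frame.

**Remark 1.** Agreement is much weaker than representation. Take $S=[K]$, $\mathcal B(s)=S$, $\mathcal E=2^S$ and $f(s,E)=E$, with the natural valuation. This is a model on a pointed frame, and its domain is $\Phi_0\setminus K$. By (K−2) and (K−3) it agrees with *every* AGM contraction function based on $K$.

We first give an exact form of Part (A) of Bonanno's theorem. All proofs are in the Appendix.

**Proposition 1.**

**(A)** *A frame is an AGM frame if and only if the following hold for all non-empty events $C,D,E$.*

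- (F1) *$G(E)$ meets $E$.*
- (F2) *If $G(E)$ meets $D$, and either $E=S$ or $D\cap E=\varnothing$, then $B$ meets $D$.*
- (F3) *If $C\subseteq D\subseteq E$, then $G(E)$ meets $C$ if and only if $G(E)$ meets $D$ and $G(D)$ meets $C$.*

**(B)** *Let $M$ be based on an AGM frame, and apply (3) to all $\phi,\psi\in\Phi$. Then (K−1)–(K−8) hold on $\Phi$, provided that "tautology" is read as "formula true at every state of $M$", both in the postulates and in the definition of $Cn$.*

Conditions (a)–(e) imply (F1)–(F3). Indeed, (a) and (c) give (F1) and (F2). Conditions (a) and (b) give $G(E)\cap E=f(B,E)$. Conditions (d) and (e) then give $f(B,D)=f(B,E)\cap D$ whenever $D\subseteq E$ and the right side is non-empty, and (F3) follows.

We now define two frames. In both, $S=\Lambda\times\mathbb N$, $s_@=(0,0)$, and $\mathcal B(s)=\{0\}\times\mathbb N$ for all $s$. We call $q$ the *level* and $x$ the *index* of the state $(q,x)$.

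- In $\mathcal F_{\mathbb Q}$, the set $\Lambda$ consists of the non-negative rationals. The events are the finite unions of sets $[a,b)\times P$, where $a\in\Lambda$, $b\in\Lambda\cup\{\infty\}$, and $P$ is a residue class modulo a power of $2$.
- In $\mathcal F_{\omega_1}$, the set $\Lambda$ consists of the countable ordinals, and $\mathcal E=2^S$.

In either case a non-empty event $E$ has a least level $\ell(E)$. Put $\ell(\varnothing)=\infty$ and $E_*=\{y:(\ell(E),y)\in E\}$, and define
$$f((q,x),E)=\begin{cases}(q,x)&\text{if }(q,x)\in E,\\(\ell(E),x)&\text{if }(q,x)\notin E\text{ and }x\in E_*,\\(\ell(E),\min E_*)&\text{otherwise.}\end{cases}\tag{4}$$

**Proposition 2.** *$\mathcal F_{\mathbb Q}$ is a Stalnaker frame that satisfies (a)–(e) and has countably many states and events. Moreover:*

**(A)** *Every model based on $\mathcal F_{\mathbb Q}$ agrees with an AGM contraction function.*

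**(B)** *For every consistent and deductively closed $K$, every AGM contraction function based on $K$ is represented by a model based on $\mathcal F_{\mathbb Q}$.*

Thus neither the belief relation nor the selection function has to depend on $K$ or on $\div$. At each state there is a unique closest $\neg\phi$-state. When a contraction opens up several possibilities, this is because the states that the agent considers possible select differently.

The next proposition explains why $\mathcal F_{\mathbb Q}$ does not admit all sets of states as events. For Part (C), identify $\div$ with the set $\{(\phi,\psi):\psi\in K\div\phi\}$. This set determines $K$, which is the result of contracting by a tautology. The AGM contraction functions then form a subspace $\mathcal C$ of the product space $2^{\Phi_0\times\Phi_0}$.

**Proposition 3.**

**(A)** *Let $M$ be a model whose field of events is closed under countable unions. Suppose that its frame is an AGM frame, or else satisfies (a) and (d). If $M$ agrees with an AGM contraction function, then every formula in the domain of $M$ is grounded for that function.*

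**(B)** *$\mathcal F_{\omega_1}$ is both a pointed frame and a Stalnaker frame. Every AGM contraction function agrees with a model based on $\mathcal F_{\omega_1}$ whose domain is exactly the set of grounded formulas. Hence an AGM contraction function is represented on some pointed frame if and only if it is well-founded.*

**(C)** *The space $\mathcal C$ is compact. For a comeagre set of its members, $K$ contains non-tautologies and no member of $K$ is grounded.*

Part (A) applies to every AGM frame with $\mathcal E=2^S$. So no alternative to (a)–(e) can give a class of AGM frames with $\mathcal E=2^S$ that represents all AGM functions. For the function of Example 1, no such frame does better than the model of Remark 1. In particular, the selection function built in [3] on the truth sets cannot always be extended to all non-empty sets of states while keeping (a) and (d).

In the models of Proposition 2, a conditional may distinguish two states that satisfy the same Boolean formulas. We now ask when this can be avoided. Call a model *factual* if for all $\phi,\psi\in\Phi_0$ there is $\chi\in\Phi_0$ with $\|\phi>\psi\|=\|\chi\|$. Let
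$$N_\phi=[K\div\phi]\setminus[K]$$
be the set of worlds added by contracting by $\phi$.

The Cantor–Bendixson derivatives of a space $X$ are defined as follows: $X^{(0)}=X$, the set $X^{(\beta+1)}$ consists of the non-isolated points of $X^{(\beta)}$, and intersections are taken at limit ordinals. A non-empty countable compact metrizable space has a last non-empty derivative, which is finite.

**Proposition 4.** *For an AGM contraction function $\div$ based on $K$, the following are equivalent.*

- (i) *$\div$ is represented by a factual model on a Stalnaker frame.*
- (ii) *$\div$ is represented by a model on a Stalnaker frame satisfying (a)–(e), in which $S=W$, the events are the clopen sets, $\mathcal B(s)=[K]$ for all $s$, and $V(p_k)=[p_k]$ for all $k$.*
- (iii) *Every $N_\phi$ is homeomorphic to a subspace of $[K]$.*
- (iv) *Either $[K]$ is uncountable, or $|N_\phi^{(\alpha)}|\le|[K]^{(\alpha)}|$ for all $\phi$, where $[K]^{(\alpha)}$ is the last non-empty derivative of $[K]$.*

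In the model of (ii), every formula of $\Phi$ is equivalent to a Boolean formula. If $[K]$ is finite, (iv) says that no contraction adds more worlds than $[K]$ contains. If $[K]$ is an infinite convergent sequence together with its limit, (iv) says that each $N_\phi$ has at most one non-isolated point.

**Corollary 1.** *All AGM contraction functions based on $K$ are represented by factual models on Stalnaker frames if and only if $[K]$ is uncountable. This is the case whenever $K=Cn(\{\chi\})$ for a consistent formula $\chi$.*

## 4 Related literature

Rule (3) and conditions (a)–(e) are due to Bonanno [3], who also asked whether the semantics can take belief change beyond Boolean formulas. Proposition 1(B) does so for a single contraction step. His later papers treat revision and update in the same semantics and translate their postulates into frame properties and modal axioms [4, 5, 6]. Proposition 1(A) is a correspondence result of that kind, for contraction and for arbitrary fields of events. Condition (F3) is a form of Arrow's choice axiom [2], and we derive a ranking from it by the usual revealed-preference argument. The closed sets $\Sigma_q$ in the proof of Proposition 4 are Grove's spheres [10].

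Restricting valuations to a field of events is the standard device of general frames in modal logic. It is also familiar that asking for closest elements in every set forces a well-ordering. This is a strong form of Lewis's limit assumption [13], and well-ordered models of belief change have been studied by Spohn [17], Peppas and Williams [16] and Peppas [15]. Proposition 3(A) rests on this phenomenon. The rest of Proposition 3 measures its effect on Bonanno's theorem.

The idea of recovering a tie in similarity from several Stalnaker functions that break it goes back to van Fraassen [20] and Stalnaker [19]. We use it with the ways of breaking ties indexed by the states that the agent considers possible. Proposition 4 has probabilistic relatives. Van Fraassen [21] obtained conditionals with prescribed probabilities in sufficiently rich spaces, and Hájek [11] showed by counting that non-trivial finite spaces are too small. We are not aware of earlier versions of the single-frame representation in Proposition 2 or of the criterion in Proposition 4.

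Van Fraassen's sequence models are a well-known source of Stalnaker conditionals, but they cannot replace $\mathcal F_{\mathbb Q}$. As Dorr and Mandelkern [7] show, they validate the *Flattening* schema
$$\big(\phi>((\phi\wedge\psi)>\chi)\big)\leftrightarrow\big((\phi\wedge\psi)>\chi\big).$$

**Remark 2.** If a model on a Stalnaker AGM frame validates Flattening and represents $\div$, then every $N_\phi$ contains at most one world. The proof is at the end of the Appendix.

Finally, Proposition 1(B) does not conflict with Gärdenfors's triviality theorem [8]. That theorem imposes the Ramsey test on a family of belief sets closed under expansion, whereas (3) and the postulates are imposed here at one belief set.

## 5 Conclusion

Under Bonanno's rule, the AGM contraction functions that Stalnaker frames can represent depend on which sets count as events.

1. With a suitable countable field, all of them can be represented, on one frame.
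2. With all sets of states, exactly the well-founded ones can be represented, again on one frame.
3. With only the truth sets of Boolean formulas, exactly those can be represented for which every $N_\phi$ embeds in $[K]$.

We have not treated iterated contraction. Our constructions also use the countability of the language, and we do not know what replaces Proposition 4 for uncountable languages.

## Appendix

Say that a frame is *ranked by* a ranking $\rho$ on $\mathcal E$ if, for all events $D$ and $E\ne\varnothing$,
$$\begin{aligned}B\text{ meets }D&\iff\rho(D)=0,\\G(E)\text{ meets }D&\iff\rho(D)=0\text{ or }\rho(D\cap E)=\rho(E).\end{aligned}\tag{A1}$$
In a model on such a frame, rule (3) takes the following form, for Boolean and non-Boolean formulas alike. In the second line we assume $\|\neg\phi\|\neq\varnothing$.
$$\begin{aligned}\psi\in K_M&\iff\rho\|\neg\psi\|\ne0,\\\psi\in K_M\div_M\phi&\iff\psi\in K_M\text{ and }\rho\|\neg\phi\|<\rho\|\neg\phi\wedge\neg\psi\|.\end{aligned}\tag{A2}$$

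**Lemma 2.** *The following are equivalent for a frame: it is an AGM frame; it satisfies (F1)–(F3); it is ranked by some ranking.*

*Proof.* **An AGM frame satisfies (F1)–(F3).** Take any valuation, and let $r$ be a ranking for an AGM function that agrees with the resulting model. By (1) and (2), for $\alpha,\beta\in\Phi_0$ with $\|\alpha\|\ne\varnothing$,
$$\begin{aligned}B\text{ meets }\|\beta\|&\iff r[\beta]=0,\\G(\|\alpha\|)\text{ meets }\|\beta\|&\iff r[\beta]=0\text{ or }r[\alpha\wedge\beta]=r[\alpha].\end{aligned}$$
Given $C,D,E$, apply this to a valuation with $V(p_0)=E$, $V(p_1)=D$ and $V(p_2)=C$.

For (F1), take $\alpha=\beta=p_0$.

For (F2) with $E=S$, let $\alpha$ be a tautology and $\beta=p_1$. For (F2) with $D\cap E=\varnothing$, take $\alpha=p_0$ and $\beta=p_1\wedge\neg p_0$. In both cases the condition for $G(E)$ to meet $D$ reduces to $r[\beta]=0$.

For (F3), the events $E,D,C$ are the truth sets of $p_0$, $p_0\wedge p_1$ and $p_0\wedge p_1\wedge p_2$. Let $e\le d\le c$ be the ranks of these formulas. Then (F3) says that $c=e$ if and only if $d=e$ and $c=d$, which is true.

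**A frame satisfying (F1)–(F3) is ranked.** For non-empty events, put $D\sqsubseteq E$ if $G(D\cup E)$ meets $D$. By (F1) this relation is total. By (F3), for every event $T\supseteq D\cup E$,
$$\text{if }G(T)\text{ meets }D\cup E,\text{ then }\big(G(T)\text{ meets }D\iff D\sqsubseteq E\big).\tag{A3}$$

To prove transitivity, let $C\sqsubseteq D\sqsubseteq E$ and $T=C\cup D\cup E$. By (F1), $G(T)$ meets one of the three events. By (A3), if it meets $E$ then it meets $D$, and if it meets $D$ then it meets $C$. So it meets $C$, and (A3) gives $C\sqsubseteq E$.

Let $\rho(E)$ be the equivalence class of $E$ in this total preorder, and let $\rho(\varnothing)=\infty$. If $\varnothing\neq D\subseteq E$, then $\rho(E)\le\rho(D)$ by (F1), with equality exactly when $G(E)$ meets $D$. Since $G(D\cup E)$ always meets $D$ or $E$, it follows that $\rho$ is a ranking, with $0=\rho(S)$.

Now $\rho(D)=0$ if and only if $G(S)$ meets $D$. By (F2) and $B\subseteq G(S)$, this holds if and only if $B$ meets $D$. That is the first line of (A1).

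For the second line, suppose that $G(E)$ meets $D$. If it meets $D\cap E$, then $\rho(D\cap E)=\rho(E)$. If it meets $D\setminus E$, then $B$ meets $D$ by (F2), so $\rho(D)=0$. Conversely, $\rho(D)=0$ implies that $B\subseteq G(E)$ meets $D$, and $\rho(D\cap E)=\rho(E)$ implies that $G(E)$ meets $D\cap E$.

**A ranked frame is an AGM frame.** Take any valuation. Add a new value $\lambda$ above all members of $\Lambda$ and below $\infty$. Define $r[\phi]=\lambda$ if $\phi$ is consistent and $\|\phi\|=\varnothing$, and $r[\phi]=\rho\|\phi\|$ otherwise. This is a ranking on the clopen sets. By (A2), the AGM function that it defines through Lemma 1 agrees with the model. ∎

**Proof of Proposition 1.** Part (A) is contained in Lemma 2.

For Part (B), the stated reading of "tautology" gives a compact consequence relation on $\Phi$ that includes classical logic and satisfies the deduction theorem. Its algebra of formulas is the field of truth sets. The set of believed formulas is closed under this relation, and it is consistent because $B\neq\varnothing$.

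By Lemma 2 the frame is ranked by some $\rho$, which restricts to a ranking on the truth sets. If $\|\neg\phi\|=\varnothing$, rule (3) returns $K_M$. Together with (A2), this gives (1) and (2) for the restricted ranking. The general form of Lemma 1 yields the postulates. ∎

**Lemma 3.** *Suppose that in a Stalnaker frame $f(B,D)\subseteq f(B,E)$ for all events $D\subseteq E$ such that $f(B,E)$ meets $D$. Then the frame satisfies (a)–(e).*

*Proof.* Conditions (a), (b), (d) and the first clause of (e) follow from (S1)–(S3). By (S2), $f(B,S)=B$, so the hypothesis applied to $E\subseteq S$ gives (c).

For the second clause of (e), the hypothesis gives $t\in B$ with $f(s,D)=f(t,E)$. This state lies in $D$. Hence $t\in B_{ED}$, and $f(t,D)=f(t,E)=f(s,D)$ by (S3). ∎

**Lemma 4.** *$\mathcal F_{\mathbb Q}$ and $\mathcal F_{\omega_1}$ are Stalnaker frames, satisfy (a)–(e), and are ranked by $\ell$.*

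*Proof.* We first check Definition 3 for $\mathcal F_{\mathbb Q}$; for $\mathcal F_{\omega_1}$ it is immediate. Finitely many rectangles $[a,b)\times P$ are always unions of cells of one finite partition of $S$ into such rectangles. So $\mathcal E$ is a field. The set $\{s:\mathcal B(s)\subseteq D\}$ is $\varnothing$ or $S$. By (4),
$$\{s:f(s,E)\in D\}=(E\cap D)\cup\big((\Lambda\times Q)\setminus E\big).$$
Here $Q$ consists of the $x\in E_*$ with $(\ell(E),x)\in D$, together with all of $\mathbb N\setminus E_*$ in case $(\ell(E),\min E_*)\in D$. The set $Q$ is a finite union of residue classes modulo a power of $2$, so the displayed set is an event.

In either frame, fix $s=(q,x)$ and order $S$ linearly as follows. The state $s$ comes first. The other states are ordered by level, and within a level the index $x$ precedes the other indices, which keep their natural order. Then $f(s,E)$ is the first element of $E$. This gives (S1)–(S3).

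If $s\in B$, then $f(s,E)$ has level $\ell(E)$. If $x\in E_*$, then $f((0,x),E)=(\ell(E),x)$. Therefore
$$f(B,E)=\{\ell(E)\}\times E_*.$$
This gives (A1) for the ranking $\ell$. It also gives the hypothesis of Lemma 3: if $D\subseteq E$ meets $f(B,E)$, then $\ell(D)=\ell(E)$ and $D_*\subseteq E_*$. ∎

**Lemma 5.** *Consider either of the two frames, with its set of levels $\Lambda$. Let $r$ map the clopen subsets of $W$ to $\Lambda\cup\{\infty\}$, with $r(W)=0$, $r(\varnothing)=\infty$ and $r(U\cup U')=\min\{r(U),r(U')\}$. Then there is a valuation such that $\ell\|\phi\|=r[\phi]$ for all $\phi\in\Phi_0$.*

*Proof.* For a finite binary string $\tau$, let $[\tau]$ be the set of worlds that begin with $\tau$. Thus $r[\tau]=\min\{r[\tau0],r[\tau1]\}$.

Given a state $s=(q,x)$, write $x=\sum_kx_k2^k$ with $x_k\in\{0,1\}$. Starting from the empty string $\sigma_0(s)$, define
$$\sigma_{k+1}(s)=\begin{cases}\sigma_k(s)\,x_k&\text{if }r[\sigma_k(s)\,x_k]\le q,\\\sigma_k(s)\,(1-x_k)&\text{otherwise,}\end{cases}$$
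where juxtaposition denotes concatenation. By induction, $r[\sigma_k(s)]\le q$ for all $k$. Let $V(p_k)$ be the set of states $s$ for which $\sigma_{k+1}(s)$ ends in $1$.

The string $\sigma_k(s)$ depends only on $x$ modulo $2^k$ and on which of the finitely many inequalities $r[\tau]\le q$, for $\tau$ of length at most $k$, are true. Hence each $V(p_k)$ is an event.

For $\tau$ of length $k$, let $E_\tau=\{s:\sigma_k(s)=\tau\}$. If $E_\tau$ contains a state of level $q$, then $r[\tau]\le q$. Conversely, suppose $r[\tau]\le q$. Then the same inequality holds for every prefix of $\tau$, so $(q,x)\in E_\tau$ whenever $x_0\ldots x_{k-1}=\tau$. Thus $\ell(E_\tau)=r[\tau]$.

If $\phi$ contains only the atoms $p_0,\dots,p_{k-1}$, then $[\phi]$ is a finite union of sets $[\tau]$ with $\tau$ of length $k$, and $\|\phi\|$ is the union of the corresponding sets $E_\tau$. Taking minima completes the proof. ∎

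**Proof of Proposition 2.** Countability is clear. The other properties of the frame and Part (A) follow from Lemmas 4 and 2.

For Part (B), take a ranking $r$ for $\div$ from Lemma 1. Its values other than $\infty$ form a countable linear order with least element $0$. Every countable linear order embeds in the positive rationals, so we may take these values to be non-negative rationals, with $r(W)=0$.

Lemma 5 gives a model with $\ell\|\phi\|=r[\phi]$ for all $\phi\in\Phi_0$. Its domain contains every non-tautology. Comparing (A2) with (1) and (2) shows that it agrees with $\div$. Hence it represents $\div$. ∎

**Proof of Part (A) of Proposition 3.** Suppose that $\phi_0$ is in the domain and $\phi_0\succ\phi_1\succ\cdots$. Put $E_k=\|\neg\phi_k\|$ and $E=\bigcup_kE_k$. Then $E$ is a non-empty event. By (F1), or by (a), $G(E)$ meets $E$, and so it meets some $E_k$. Let
$$D=E_k\cup E_{k+1}=\|\neg(\phi_k\wedge\phi_{k+1})\|.$$

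We claim that $G(D)$ meets $E_k$. In an AGM frame this follows from (F3). Under (d) it follows from $G(E)\cap D\subseteq G(D)$.

Since $D\ne\varnothing$ and $M$ agrees with $\div$, the claim gives $\phi_k\notin K\div(\phi_k\wedge\phi_{k+1})$. This contradicts $\phi_{k+1}\prec\phi_k$. ∎

**Proof of Part (B) of Proposition 3.** The first assertion is in Lemma 4. Let $r$ be a ranking for $\div$. The values $r[\neg\phi]$ with $\phi$ grounded form a countable well-ordered initial segment of the range of $r$, and this segment contains $0$. Identify it with a countable ordinal, and replace all other values by $\infty$.

The resulting function satisfies the hypotheses of Lemma 5 for $\mathcal F_{\omega_1}$. The domain of the model obtained from that lemma is the set of grounded formulas. The replacement does not affect the condition $r[\neg\psi]\ne0$. For grounded $\phi$, it does not affect the condition $r[\neg\phi]<r[\neg\phi\wedge\neg\psi]$ either. By (A2), the model agrees with $\div$.

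The last assertion follows from this and Part (A). ∎

**Proof of Part (C) of Proposition 3.** Given (K−1), postulate (K−5) says that $\phi,\psi\in K$ implies $(\phi\to\psi)\in K\div\phi$. With this reformulation, any failure of a postulate or of the consistency of $K$ is witnessed by finitely many coordinates. So $\mathcal C$ is closed, and hence compact.

For a non-tautology $\phi$, let $O_\phi$ be the set of members of $\mathcal C$ for which $K$ contains a non-tautology $\psi$ such that $\phi\notin K$ or $\psi\prec\phi$. This set is open. To see that it is dense, fix a member of $\mathcal C$ with ranking $r$, and finitely many formulas, including $\phi$. Choose $k$ so that they contain only the atoms $p_0,\dots,p_{k-1}$.

Insert a new value $\varepsilon$ above $0$ and below all other values. For a world $w$ whose first $k$ digits form the string $\tau$, put $h(w)=\varepsilon$ if $r[\tau]=0$ and $w_k=1$, and $h(w)=r[\tau]$ otherwise. The function $h$ takes finitely many values, and $r'(U)=\min_{w\in U}h(w)$ defines a ranking. It coincides with $r$ on formulas in $p_0,\dots,p_{k-1}$, and $r'[p_k]=\varepsilon$. So its AGM function coincides with the given one on the chosen formulas, and it belongs to $O_\phi$, with witness $\psi=\neg p_k$.

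The countable intersection of the sets $O_\phi$ is therefore comeagre. For each of its members, $K$ contains a non-tautology, and every non-tautology in $K$ has another one in $K$ strictly below it. So no member of $K$ is grounded. ∎

For Proposition 4 we use three standard facts about compact metrizable spaces.

- (T1) If $O$ is open in $X$, then $O^{(\beta)}=O\cap X^{(\beta)}$. If $X$ is the union of closed sets $X_1$ and $X_2$, then $X^{(\beta)}=X_1^{(\beta)}\cup X_2^{(\beta)}$. Both identities follow by induction on $\beta$.
- (T2) An uncountable $X$ contains a homeomorphic copy of $W$, so all its derivatives are infinite [12, Section 6].
- (T3) If $X$ is countably infinite and its last non-empty derivative $X^{(\alpha)}$ has $n$ points, then $X$ is homeomorphic to the ordinal $\omega^\alpha\cdot n+1$ with the order topology [14].

The following consequence is also standard, and we include its proof.

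**Lemma 6.** *Let $X$ and $Z$ be compact metrizable spaces. Suppose that $X$ is non-empty and countable, and that its last non-empty derivative $X^{(\alpha)}$ has $n$ points.*

1. *If $Z$ is a continuous image of $X$, then $|Z^{(\alpha)}|\le n$.*
2. *$Z$ embeds in $X$ if and only if $|Z^{(\alpha)}|\le n$.*

*Proof.* 1. Let $g:X\to Z$ be continuous and onto. We show by induction that $Z^{(\beta)}\subseteq g(X^{(\beta)})$ for all $\beta$.

A point $z\in Z^{(\beta+1)}$ is the limit of a sequence of distinct points of $Z^{(\beta)}$. These have distinct preimages in $X^{(\beta)}$. A subsequence of the preimages converges to a point of $X^{(\beta+1)}$, which $g$ maps to $z$.

If $\beta$ is a limit ordinal and $z\in Z^{(\beta)}$, the sets $g^{-1}(z)\cap X^{(\gamma)}$ with $\gamma<\beta$ form a chain of non-empty compact sets. So they have a common point.

2. If $Z\subseteq X$, then $Z^{(\alpha)}\subseteq X^{(\alpha)}$. Conversely, let $|Z^{(\alpha)}|\le n$. By (T2), $Z$ is countable. If $Z$ is finite, then $|Z|\le|X|$, because either $\alpha=0$ or $X$ is infinite, and any injection is an embedding.

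If $Z$ is infinite, then $\alpha\ne0$. By (T3), $Z$ is homeomorphic to $\omega^\beta\cdot m+1$, where either $\beta<\alpha$, or $\beta=\alpha$ and $m\le n$. This is an initial segment of $\omega^\alpha\cdot n+1$. ∎

**Proof of Proposition 4.** Fix a ranking $r$ for $\div$. For each value $q\neq\infty$ of $r$, let $\Sigma_q$ be the complement of the union of all clopen sets of rank greater than $q$. This is a closed set. A clopen set disjoint from $\Sigma_q$ is covered by finitely many clopen sets of rank greater than $q$, and so has rank greater than $q$ itself. Thus, for clopen $U$,
$$U\text{ meets }\Sigma_q\iff r(U)\le q.$$
For a non-empty clopen set $U$, put $m(U)=U\cap\Sigma_{r(U)}$. This set is non-empty and compact, and for clopen $U'$,
$$U'\text{ meets }m(U)\iff r(U\cap U')=r(U).\tag{A4}$$
In particular,
$$\text{if }U'\subseteq U\text{ and }U'\text{ meets }m(U),\text{ then }r(U')=r(U)\text{ and }m(U')=m(U)\cap U'.\tag{A5}$$
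A closed set is determined by the clopen sets that it meets. Hence (1), (2) and (A4) give, for every non-tautology $\phi$,
$$[K]=\Sigma_0,\qquad[K\div\phi]=[K]\cup m([\neg\phi]).\tag{A6}$$
It follows that $N_\phi=m([\neg\phi])$ if $\phi$ is a non-tautology in $K$, and $N_\phi=\varnothing$ otherwise. So every $N_\phi$ is compact.

**(iii) ⇔ (iv).** This follows from (T2) and Lemma 6.

**(ii) ⇒ (i).** In the model of (ii), every truth set is clopen, and every clopen set is the truth set of a Boolean formula.

**(i) ⇒ (iv).** Take a factual model on a Stalnaker frame that represents $\div$. Let $\phi\in K$ be a non-tautology, so that $E=\|\neg\phi\|$ is non-empty. For each $k$, choose $\chi_k\in\Phi_0$ with $\|\chi_k\|=\|\neg\phi>p_k\|$. Define $g:W\to W$ by letting $g(w)_k=1$ exactly when $w\in[\chi_k]$. The map $g$ is continuous.

Write $v(s)$ for the world given by the atoms true at the state $s$. Then $g(v(s))=v(f(s,E))$ for all $s$. Put $T=v(B)$. Since the model represents $\div$,
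$$[K]=\overline T,\qquad[K\div\phi]=\overline T\cup\overline{g(T)}.$$
The set $\overline{g(T)}$ lies in $[\neg\phi]$, which is disjoint from $[K]$. By compactness, $N_\phi=\overline{g(T)}=g([K])$. If $[K]$ is countable, Lemma 6 now gives the inequality in (iv).

**(iv) ⇒ (ii).** For each value $q\ne\infty$ of $r$, let
$$L_q=\bigcup\{m(U):r(U)=q\}.$$

*Step 1: there is a continuous injection $j_q:L_q\to[K]$.*

We have $L_0=[K]$, and we take $j_0$ to be the identity. If $[K]$ is uncountable, (T2) provides the other maps. So assume that $q\ne0$ and that $[K]$ is countable, and let $n=|[K]^{(\alpha)}|$. The set $L_q$ need not be compact, so Lemma 6 does not apply to it directly.

Enumerate the clopen sets of rank $q$ and form the successive finite unions $U_0\subseteq U_1\subseteq\cdots$. These also have rank $q$. The sets $Y_k=m(U_k)=U_k\cap\Sigma_q$ are compact and open in $L_q$, and they increase to $L_q$. Each is of the form $N_\phi$. So $|Y_k^{(\alpha)}|\le n$ by (iv), and $Y_k$ is countable by (T2).

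By (T1) the sets $Y_k^{(\alpha)}$ increase with $k$, so they are eventually constant. After discarding finitely many terms, we may assume that they are all equal. The space $A=L_q\setminus Y_0$ is then the disjoint union of the compact open sets $Y_{k+1}\setminus Y_k$. By (T1), each of these has an empty $\alpha$-th derivative.

Let $A^+$ be the one-point compactification of $A$; the new point is isolated if $A$ is compact. Choose $z\in Y_0$, taking $z\in Y_0^{(\alpha)}$ if that set is non-empty. Form $Z$ from the disjoint sum of $Y_0$ and $A^+$ by identifying the new point with $z$. Then $Z$ is a countable compact Hausdorff space, and is therefore metrizable. Since $Y_0$ is clopen in $L_q$, the natural bijection $L_q\to Z$ is continuous.

The space $Z$ is the union of closed copies of $Y_0$ and $A^+$. So (T1) gives
$$Z^{(\alpha)}\subseteq Y_0^{(\alpha)}\cup\{z\}.$$
By the choice of $z$, and because $n\ge1$, the right side has at most $n$ points. By Lemma 6, $Z$ embeds in $[K]$. Composing with the bijection $L_q\to Z$ gives $j_q$.

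*Step 2: the selection function.*

For $s\in W$, order $W$ linearly by putting $y$ before $y'$ if $y$ agrees with $s$ at the first coordinate where $y$ and $y'$ differ. Every non-empty closed $X\subseteq W$ has a first element $\pi_X(s)$. It is found digit by digit, by taking the digit of $s$ whenever the resulting string can be extended to a member of $X$, and the other digit otherwise. The first $k$ digits of $\pi_X(s)$ depend only on the first $k$ digits of $s$. Hence $\pi_X$ is continuous. Also $\pi_X(s)=s$ for $s\in X$.

For a non-empty clopen set $U$, put $q=r(U)$ and $X=j_q(m(U))$. Since $m(U)$ is compact, $X$ is closed and $j_q$ maps $m(U)$ homeomorphically onto $X$. Define
$$f(s,U)=\begin{cases}s&\text{if }s\in U,\\j_q^{-1}(\pi_X(s))&\text{otherwise.}\end{cases}$$
Take the states, events, belief relation and valuation described in (ii), and any $s_@\in[K]$.

*Step 3: verification.*

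The map $s\mapsto f(s,U)$ is continuous on each of the clopen sets $U$ and $W\setminus U$. So $\{s:f(s,U)\in U'\}$ is clopen whenever $U'$ is. As $\mathcal B(s)$ does not depend on $s$, we have a frame.

Conditions (S1) and (S2) are immediate. For (S3), let $U'\subseteq U$ and $f(s,U)\in U'$. If $s\in U$, then $s\in U'$ and both selections equal $s$. Otherwise $s\notin U'$, and $U'$ meets $m(U)$. By (A5), $r(U')=q$ and $m(U')=m(U)\cap U'$. Thus the first element of $j_q(m(U))$ lies in the subset $j_q(m(U'))$, and it is also the first element of that subset. Hence $f(s,U')=f(s,U)$.

Next we show that $f(B,U)=m(U)$. If $r(U)=0$, then $m(U)=U\cap[K]$. Every state of $[K]$ selects a member of this set, and every member selects itself. If $r(U)=q\neq0$, then $U$ is disjoint from $[K]$, so every state of $[K]$ selects a member of $m(U)$. Each $y\in m(U)$ is selected by the state $j_q(y)\in[K]$.

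By (A5) and Lemma 3, the frame satisfies (a)–(e). By (A6), $G([\neg\phi])=[K\div\phi]$ for every non-tautology $\phi$. Since also $B=[K]$, the model represents $\div$. ∎

**Proof of Corollary 1.** If $[K]$ is uncountable, (iv) holds for every $\div$ based on $K$. This covers $K=Cn(\{\chi\})$, because non-empty clopen sets are uncountable.

If $[K]$ is countable, then $K$ contains a non-tautology $\phi$. Give rank $0$ to the clopen sets that meet $[K]$, and rank $1$ to the other non-empty clopen sets. For the resulting AGM function, $N_\phi=[\neg\phi]$ by (A6). This set is uncountable, so (iii) fails. ∎

**Proof of Remark 2.** Let $\rho$ rank the frame. Let $\phi\in K$ be a non-tautology and put $E=\|\neg\phi\|$, so that $E\ne\varnothing$ and $\rho(E)\ne0$. Suppose that $\chi\in\Phi_0$ is true at $f(s,E)$ for some $s\in B$, and let $\theta=\neg\phi\vee(\neg\phi>\chi)$.

Then $s\models\theta$, so $\rho\|\theta\|=0$. By (A1), $G(\|\theta\|)$ does not meet $E$. Hence every $t\in B$ satisfies $\theta>(\neg\phi>\chi)$. Since $\theta\wedge\neg\phi$ is equivalent to $\neg\phi$, Flattening gives $t\models\neg\phi>\chi$.

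So all states in $f(B,E)$ satisfy the same Boolean formulas, and $N_\phi$ consists of one world. For all other $\phi$, the set $N_\phi$ is empty. ∎
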